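# A Three-Point Proof of the Asymptotic Optimality of KL Confidence Intervals of the Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** How narrow can a confidence interval (CI) for a mean be, if it uses $N_\delta$ i.i.d. samples and may miss with probability $\delta$? Deep, Bassamboo and Juneja determined the minimum limiting width as $\delta\to0$, for single-parameter exponential families and for policies whose endpoints converge. We give a simpler proof of their theorem. It rests on one fact: a convex function that is at most one at two points is at most one between them. The proof uses no information inequality and no limit theorem, and it does not need the endpoints to converge. The identity behind it also shows that the interval based on the Kullback–Leibler (KL) divergence attains the bound. We further recover the optimal rate in the complete learning regime, and the lower bounds for random sampling costs and non-parametric families.

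## 1 INTRODUCTION AND MAIN CONTRIBUTION

A CI for the mean must contain the true mean with probability at least $1-\delta$, whichever member of a known family generates the data. This requirement also forces the CI to contain other means that the data cannot rule out. Deep, Bassamboo and Juneja (2026), henceforth DBJ, identified these means when $N_\delta\to\infty$ and $N_\delta/\log(1/\delta)\to k$. They considered *stable* policies, whose endpoints converge in probability to constants, and found three regimes.

1) **No learning regime:** For $k=0$, the limiting CI is the whole range of possible means.

2) **Sufficient learning regime:** For $0<k<\infty$, the limiting CI contains every mean within KL divergence $1/k$ of the truth. The KL interval has exactly this limit.

3) **Complete learning regime:** For $k=\infty$, the KL interval shrinks to the true mean.

The lower bounds in the first two regimes form their main theorem (DBJ, Theorem 1). Our aim is to prove it directly from the form of the density.

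### 1.1 Recipe for the proof

Let $\mu$ be the true mean and $x$ an alternative. We add a third mean $y$, close to $\mu$ and on the side away from $x$. Consider the probability that the CI misses $x$, as a function of the natural parameter. After multiplication by an explicit weight, this function is convex. It is at most one at $y$, because probabilities are at most one. It is at most one at $x$, by coverage. So it is at most one at $\mu$, where the weight is exponentially large.

Our contributions are the following.

- We prove the main theorem of DBJ by this argument, in a form that applies to all policies, stable or not.
- We obtain the matching upper bound, and the sharp rate in the complete learning regime, from the same identity.
- We reduce random sampling costs to a fixed sample size, and carry the lower bound over to non-parametric families.

## 2 LITERATURE REVIEW

Shekhar and Ramdas (2023) bound the width of a CI from below using the data processing inequality. DBJ obtain the sharp limit. Their proof combines additivity of the KL divergence, the data processing inequality and the asymptotics of the binary divergence. It needs stability to drive the probability of excluding an alternative to one.

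For bounded observations, bounds without stability are known. Ming et al. (2026, Section 5.3) use a change of measure to rule out an inward shift of either endpoint with non-vanishing probability, and they also treat moderate deviations. See also Martinez-Taboada and Ramdas (2026, Section 6.4). The textbook route to such statements is the converse in Stein's lemma (Cover and Thomas, 1991), whose use in estimation goes back to Bahadur (1960). One truncates the likelihood ratio and controls the discarded event by the law of large numbers.

The closest relative of our inequality is the exponential strong converse for testing (Blahut, 1974; Han and Kobayashi, 1989). It has finite-sample proofs through Hölder's inequality and Rényi divergences (Cheng and Gao, 2024; Bruno et al., 2026). Lemma 1 below also follows from those bounds, and we do not claim it as a new testing inequality. Exponential tilting (Chernoff, 1952) and the convexity of Laplace transforms (Brown, 1986) are likewise classical. Our contribution is the short derivation. Tilting from the third mean leaves no event to truncate, no remainder to estimate and no Rényi divergence to compute.

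Section 3 fixes notation. Section 4 gives the lower bound and Section 5 the matching policy. Sections 6 and 7 treat random costs and non-parametric families, and Section 8 concludes. Proofs of the theorems are in the Supplementary Material.

## 3 SETUP AND NOTATION

Let $\mathbf S=\{p_\theta:\theta\in\Theta\}$, where $dp_\theta/d\xi\,(u)=\exp(\theta u-b(\theta))$ for a reference measure $\xi$ on $\mathbb R$. Here $\Theta$ is an open interval, and $b$ is twice differentiable and strictly convex. The mean $b'(\theta)$ maps $\Theta$ onto an open interval $\mathbf O=(\underline\mu,\overline\mu)$, with a continuous increasing inverse $\theta(\cdot)$.

We write $\mathbb P_z$ and $\mathbb E_z$ when $X_1,X_2,\dots$ are i.i.d. from the member of $\mathbf S$ with mean $z$. The average of the first $n$ samples is $\hat\mu_n$.

**Divergence function:** For $y,z\in\mathbf O$, the KL divergence is
$$d(y,z)=b(\theta(z))-b(\theta(y))-y\,\bigl(\theta(z)-\theta(y)\bigr).\tag{1}$$
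This is the gap between $b$ and its tangent at $\theta(y)$. Hence $d$ is continuous, $d(y,y)=0$, and $d(y,z)$ increases strictly as $z$ moves away from $y$.

### 3.1 The policy space

A policy $\pi\in\Pi_{\rm CI}$ reports an interval $I=[\hat\mu_L,\hat\mu_R]$, computed from $\delta$ and $X_1,\dots,X_n$, such that
$$\mathbb P_z(z\notin I)\le\delta\qquad\text{for all }z\in\mathbf O.\tag{2}$$
The policy may also use a random seed that is independent of the samples and has the same law under every $\mathbb P_z$. We write $I_\delta$ for the interval at $n=N_\delta$, and we use (2) only at that sample size. Throughout, $N_\delta\to\infty$ as $\delta\to0$.

We take the endpoints to lie in $[\underline\mu,\overline\mu]$. Clipping to this range preserves coverage and convergence of the endpoints, and cannot increase the width. One-sided CIs are included.

**Definition 1 (Stability, after DBJ).** A policy is *stable* at $\mu$ if, under $\mathbb P_\mu$, the endpoints of $I_\delta$ converge in probability to constants $\mu_L^\pi(\mu)\le\mu\le\mu_R^\pi(\mu)$, which may be infinite.

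## 4 MAIN RESULT ON THE MINIMUM LIMITING WIDTH

Fix $y\in\mathbf O$. By (1), the likelihood ratio of $\mathbb P_z$ to $\mathbb P_y$ on $n$ samples is
$$\exp\bigl\{n(\theta(z)-\theta(y))(\hat\mu_n-y)-n\,d(y,z)\bigr\}.$$
So for any event $\mathcal E$ determined by these samples and the seed,
$$F(z):=e^{n\,d(y,z)}\,\mathbb P_z(\mathcal E)=\mathbb E_y\Bigl[\mathbf 1_{\mathcal E}\,e^{\,n(\theta(z)-\theta(y))(\hat\mu_n-y)}\Bigr].\tag{3}$$
The right side is a mixture of exponential functions of $\theta(z)$, so it is convex in $\theta(z)$.

**Lemma 1 (Three-point inequality).** *Let $\mu$ lie between $y$ and $x$ in $\mathbf O$, and suppose $n\,d(y,x)\le\log(1/\delta)$. Then every $\pi\in\Pi_{\rm CI}$ satisfies*
$$\mathbb P_\mu(x\notin I)\le e^{-n\,d(y,\mu)}.$$

**Proof.** Take $\mathcal E=\{x\notin I\}$. Then $F(y)=\mathbb P_y(\mathcal E)\le1$, and $F(x)\le e^{n\,d(y,x)}\delta\le1$ by (2). Convexity gives $F(\mu)\le1$. $\square$

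For $k\in[0,\infty)$, define $\mu_L^*(\mu,k)<\mu<\mu_R^*(\mu,k)$ by
$$\bigl(\mu_L^*(\mu,k),\,\mu_R^*(\mu,k)\bigr)=\{x\in\mathbf O:\ k\,d(\mu,x)<1\}.\tag{4}$$
For $k=0$ this interval is $\mathbf O$. For $k>0$, strict monotonicity shows that $d(\mu,x)=1/k$ has at most one root on each side of $\mu$, and that such a root is the corresponding endpoint in (4). Thus (4) agrees with the definition of DBJ.

The main theorem follows from Lemma 1 by taking $y$ close to $\mu$. Appendix A gives the remaining lines.

**Theorem 1.** *Let $\mu\in\mathbf O$ and $N_\delta/\log(1/\delta)\to k\in[0,\infty)$. Every $\pi\in\Pi_{\rm CI}$ satisfies*
$$\mathbb P_\mu(x\in I_\delta)\to1\qquad\text{for all }x\in\bigl(\mu_L^*(\mu,k),\mu_R^*(\mu,k)\bigr).\tag{5}$$
*In particular, if $\pi$ is stable at $\mu$, the following hold.*

*a) **No learning regime:** If $k=0$, the endpoints of $I_\delta$ converge in probability to $\underline\mu$ and $\overline\mu$, and the limiting width is $\overline\mu-\underline\mu$.*

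*b) **Sufficient learning regime:** If $k>0$, then $\mu_L^\pi(\mu)\le\mu_L^*(\mu,k)$ and $\mu_R^\pi(\mu)\ge\mu_R^*(\mu,k)$. Hence*
$$\mu_R^\pi(\mu)-\mu_L^\pi(\mu)\ \ge\ \mu_R^*(\mu,k)-\mu_L^*(\mu,k).$$

Parts a) and b) are Theorem 1 of DBJ. Stability plays no part in (5) and serves only to give the limiting width a meaning.

**Remark 1.** Both roots of $d(\mu,x)=1/k$ exist if $b\to\infty$ at each finite end of $\Theta$, as in the Bernoulli, Poisson, Gaussian and Gamma families. The tangent gap then diverges at finite ends by assumption, and at infinite ends by convexity.

In general a root can be missing, which is why we use (4). The inverse Gaussian family has $b(\theta)=-\sqrt{-2\theta}$ on $(-\infty,0)$ and $d(\mu,x)=(x-\mu)^2/(2\mu x^2)$. When $k\le2\mu$ there is no root above $\mu$, and Theorem 1 gives $\mu_R^\pi(\mu)=\infty$.

### 4.1 Complete learning regime

Lemma 1 holds for each $n$, so $x$ and $y$ may move with $\delta$. Let $\sigma^2$ be the variance under $\mathbb P_\mu$, and put $r_\delta=\sqrt{\log(1/\delta)/N_\delta}$.

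**Theorem 2.** *If $N_\delta/\log(1/\delta)\to\infty$, then every $\pi\in\Pi_{\rm CI}$ satisfies $\mathbb P_\mu(\mu+ar_\delta\in I_\delta)\to1$ whenever $|a|<\sqrt2\,\sigma$. Hence, for each $\eta>0$, the width is at least $(\sqrt8\,\sigma-\eta)r_\delta$ with probability tending to one.*

This gives the lower bound in Appendix C of DBJ without their assumption that the rescaled endpoints converge.

## 5 ASYMPTOTIC OPTIMALITY OF THE KL INTERVAL

The policy $\pi_1$ studied by DBJ reports the smallest closed interval containing
$$\{q\in\mathbf O:\ n\,d(\hat\mu_n,q)\le\log(2/\delta)\}.$$
The average can fall outside $\mathbf O$, as for an all-zero Bernoulli sample. In that case $d(\hat\mu_n,q)$ means the upper limit of $d(y,q)$ as $y$ tends to the corresponding end of $\mathbf O$. If the set is empty, the policy reports $[\underline\mu,\overline\mu]$.

Identity (3) also supplies the concentration that $\pi_1$ needs. Take $z=\mu$, and let $\mathcal E$ be the event that $\hat\mu_n$ lies at or beyond $y$, as seen from $\mu$. On $\mathcal E$, the exponent on the right of (3) is non-positive. This gives Chernoff's bounds:
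$$\mathbb P_\mu(\hat\mu_n\le y)\le e^{-n\,d(y,\mu)}\ \ (y<\mu),\qquad \mathbb P_\mu(\hat\mu_n\ge y)\le e^{-n\,d(y,\mu)}\ \ (y>\mu).\tag{6}$$

**Theorem 3.** *Let $N_\delta/\log(1/\delta)\to k\in[0,\infty]$. The policy $\pi_1$ satisfies the following, with limits in $\mathbb P_\mu$-probability.*

*a) $\pi_1\in\Pi_{\rm CI}$.*

*b) If $k<\infty$, its endpoints converge to $\mu_L^*(\mu,k)$ and $\mu_R^*(\mu,k)$.*

*c) If $k=\infty$, both endpoints converge to $\mu$, and the width divided by $r_\delta$ converges to $\sqrt8\,\sigma$.*

Thus $\pi_1$ is stable, and Theorems 1 and 2 are sharp. This contains Theorem 2 of DBJ.

## 6 RANDOM SAMPLING COST

Suppose sample $i$ costs $c_i>0$. The costs are i.i.d. with mean $\bar c\in(0,\infty)$ and are independent of the samples. A budget $C_\delta\to\infty$ buys
$$\tau_\delta=\max\{n\ge0:\ c_1+\dots+c_n\le C_\delta\}$$
samples. A policy now computes $I_\delta$ from these samples and the costs. It must satisfy (2), where the probability also averages over the costs.

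We regard the costs as a random seed. If they allow unusually many samples, we replace the CI by the whole range of means. The result is a valid policy with a fixed sample size, to which Theorem 1 applies.

**Theorem 4.** *Let $C_\delta/\log(1/\delta)\to k\in[0,\infty]$.*

*a) If $k<\infty$, all conclusions of Theorem 1 hold with $k/\bar c$ in place of $k$.*

*b) The policy $\pi_1$ run with $n=\tau_\delta$, reporting $[\underline\mu,\overline\mu]$ if $\tau_\delta=0$, satisfies (2). Its endpoints converge in probability to $\mu_L^*(\mu,k/\bar c)$ and $\mu_R^*(\mu,k/\bar c)$ if $k<\infty$, and to $\mu$ if $k=\infty$.*

Part a) contains Theorem 3 of DBJ. The weak law for the costs replaces the renewal theorem, Wald's identity and data processing at a stopping time. Part b) shows that independent costs do not require a time-uniform threshold.

## 7 GENERALIZATION TO NON-PARAMETRIC FAMILIES

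Let $\mathbf P$ be a convex family of distributions $\kappa$ with finite means $m(\kappa)$. Both non-parametric families of DBJ are convex: the laws on $[0,1]$, and the laws with $\mathbb E|X|^{1+\epsilon}\le\Gamma$. Coverage is now required under every $\kappa\in\mathbf P$, and $\underline\mu,\overline\mu$ denote the infimum and supremum of the means.

For $\nu\in\mathbf P$ with mean $\mu$, let $\mu_L^*(\nu,k)$ and $\mu_R^*(\nu,k)$ be the infimum and supremum of
$$\{m(\kappa):\ \kappa\in\mathbf P,\ k\,KL(\nu,\kappa)<1\},\qquad\text{where }0\cdot\infty=0.\tag{7}$$
For $x\ge\mu$, let $KL_{\inf}(\nu,\mathbf P,x)$ be the infimum of $KL(\nu,\kappa)$ over $\kappa\in\mathbf P$ with $m(\kappa)\ge x$. For $x<\mu$, use $m(\kappa)\le x$ instead.

**Theorem 5.** *Theorems 1 and 4a) hold for $\nu\in\mathbf P$, with the endpoints defined by (7). For $0<k<\infty$, any root of $KL_{\inf}(\nu,\mathbf P,x)=1/k$ equals the endpoint on its side of $\mu$.*

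This contains Theorem 5 of DBJ. The proof applies the same convexity to powers of a likelihood ratio. In this generality it is no shorter than the proof through Stein's lemma. We do not reprove the attainability results of DBJ for these two families.

## 8 CONCLUSION AND FUTURE DIRECTIONS

In an exponential family, one identity determines the minimum limiting width. Its convexity gives the lower bound, and the sign of its exponent gives the matching CI. Lemma 1 uses only three natural parameters on a line, which suggests applying it to confidence regions for a vector mean.

---

# Supplementary Material

## A Proofs of results in Section 4

**Proof of Theorem 1.** For $x=\mu$, (5) follows from (2). Let $x\ne\mu$ satisfy $k\,d(\mu,x)<1$. By continuity, there is $y\ne\mu$ on the other side of $\mu$ with $k\,d(y,x)<1$. For small $\delta$ we then have $N_\delta\,d(y,x)\le\log(1/\delta)$, and Lemma 1 gives
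$$\mathbb P_\mu(x\notin I_\delta)\le e^{-N_\delta\,d(y,\mu)}\to0.$$
This proves (5). A stable policy misses each point outside $[\mu_L^\pi(\mu),\mu_R^\pi(\mu)]$ with probability tending to one, so this interval contains (4). That is b) when $k>0$, and a) when $k=0$. $\square$

**Proof of Theorem 2.** As a log-Laplace transform, $b$ is smooth on $\Theta$, with $b''(\theta(\mu))=\sigma^2>0$. Put $h=\theta(z)-\theta(y)$. Taylor's theorem gives $d(y,z)=b''(t_1)h^2/2$ and $z-y=b''(t_2)h$, for some $t_1,t_2$ between $\theta(y)$ and $\theta(z)$. Hence
$$d(y,z)=(1+o(1))\,\frac{(z-y)^2}{2\sigma^2}\qquad\text{as }y,z\to\mu.\tag{8}$$

Let $0\le a<\sqrt2\,\sigma$; negative $a$ is symmetric. Choose $e>0$ with $a+e<\sqrt2\,\sigma$, and set $x=\mu+ar_\delta$ and $y=\mu-er_\delta$. Since $r_\delta\to0$, (8) gives
$$\frac{N_\delta\,d(y,x)}{\log(1/\delta)}\to\frac{(a+e)^2}{2\sigma^2}<1,\qquad N_\delta\,d(y,\mu)\to\infty.$$
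Lemma 1 yields $\mathbb P_\mu(x\notin I_\delta)\to0$. Applying this to $a$ and $-a$ bounds the width. $\square$

## B Proofs of results in Section 5

**Proof of Theorem 3.** a) If the CI misses $\mu$, then $n\,d(\hat\mu_n,\mu)>\log(2/\delta)$. Let
$$A=\{y\in\mathbf O:\ y<\mu,\ n\,d(y,\mu)>\log(2/\delta)\}.$$
A miss with $\hat\mu_n<\mu$ implies $\hat\mu_n\le y$ for some $y\in A$. Indeed, take $y=\hat\mu_n$ if $\hat\mu_n\in\mathbf O$, and use the definition by an upper limit otherwise.

The events $\{\hat\mu_n\le y\}$, $y\in A$, increase with $y$, and each has probability at most $\delta/2$ by (6). Their union is the limit of an increasing sequence of them, so it has probability at most $\delta/2$. Misses with $\hat\mu_n>\mu$ are symmetric.

For b) and c) we treat the right endpoint, as the left one is symmetric. Write $n=N_\delta$. By the monotonicity of $d(\hat\mu_n,\cdot)$,
$$\hat\mu_R\le x\quad\text{whenever}\quad \hat\mu_n,x\in\mathbf O,\quad \hat\mu_n<x,\quad \frac{n\,d(\hat\mu_n,x)}{\log(2/\delta)}>1.\tag{9}$$

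b) By Theorem 1, $\mathbb P_\mu(\hat\mu_R\ge x)\to1$ for each $x<\mu_R^*(\mu,k)$. This suffices if $\mu_R^*(\mu,k)=\overline\mu$. Otherwise, take $x\in\mathbf O$ above $\mu_R^*(\mu,k)$. By (6), $\hat\mu_n\to\mu$ in probability, so the ratio in (9) converges in probability to $k\,d(\mu,x)>1$. Hence $\mathbb P_\mu(\hat\mu_R\le x)\to1$.

c) Apply (6) and (8) with $y=\mu\pm\eta r_\delta$, for any $\eta>0$. They show that $(\hat\mu_n-\mu)/r_\delta\to0$ in probability. For $x=\mu+ar_\delta$ with $a>\sqrt2\,\sigma$, the ratio in (9) therefore converges in probability to $a^2/(2\sigma^2)>1$. Together with Theorem 2, this gives $(\hat\mu_R-\mu)/r_\delta\to\sqrt2\,\sigma$ in probability. $\square$

## C Proofs of results in Section 6

**Proof of Theorem 4.** a) Fix $x$ with $(k/\bar c)\,d(\mu,x)<1$, and choose $c\in(0,\bar c)$ with $(k/c)\,d(\mu,x)<1$. Put $N_\delta=\lceil C_\delta/c\rceil$, so that $N_\delta/\log(1/\delta)\to k/c$. By the weak law of large numbers,
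$$\mathbb P(\tau_\delta>N_\delta)\le\mathbb P(c_1+\dots+c_{N_\delta}\le cN_\delta)\to0.\tag{10}$$

Let $I'_\delta=I_\delta$ if $\tau_\delta\le N_\delta$, and $I'_\delta=[\underline\mu,\overline\mu]$ otherwise. This interval satisfies (2) and uses $N_\delta$ samples, with the costs included in the seed. Theorem 1 gives $\mathbb P_\mu(x\in I'_\delta)\to1$, and (10) transfers this to $I_\delta$. The statements for stable policies follow as in Theorem 1.

b) Conditionally on the costs, $\tau_\delta$ is fixed and the samples are still i.i.d. So Theorem 3a) gives coverage.

For $c>\bar c$ and $M=\lfloor C_\delta/c\rfloor$, we have $\mathbb P(\tau_\delta<M)\le\mathbb P(c_1+\dots+c_M>cM)\to0$. Since (10) holds for every $c\in(0,\bar c)$, it follows that $\tau_\delta/C_\delta\to1/\bar c$ in probability. Applying (6) conditionally on the costs gives $\hat\mu_{\tau_\delta}\to\mu$ in probability.

For $x\ne\mu$, the ratio in (9) with $n=\tau_\delta$ thus converges in probability to $(k/\bar c)\,d(\mu,x)$. For $k<\infty$, conclude as in Theorem 3b), using part a). For $k=\infty$, (9) and its mirror image confine the CI to any given neighbourhood of $\mu$ with probability tending to one. $\square$

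## D Proofs of results in Section 7

**Proof of Theorem 5.** Let $\mu<x<\mu_R^*(\nu,k)$. The other side is symmetric, and $x=\mu$ follows from coverage.

Choose $\kappa_0\in\mathbf P$ with $m(\kappa_0)>x$ and $k\,KL(\nu,\kappa_0)<1$. Choose $\lambda\in(0,1)$ so that $\kappa=\lambda\nu+(1-\lambda)\kappa_0\in\mathbf P$ has mean $x$. Then $D=KL(\nu,\kappa)$ is at most $KL(\nu,\kappa_0)$ by convexity, and at most $\log(1/\lambda)$ because $\kappa\ge\lambda\nu$. So we can fix $a>D$ with $ka<1$.

Let $g\ge\lambda$ be the density, with respect to $\nu$, of the absolutely continuous part of $\kappa$. Under $\nu$, the variables $W_i=a+\log g(X_i)$ are bounded below and have finite mean $a-D>0$. By dominated convergence, $\psi(s)=\mathbb E_\nu e^{-sW_1}$ has right derivative $D-a<0$ at zero. Fix $s>0$ with $\psi(s)<1$.

The function
$$G(t)=\mathbb E_\nu\Bigl[\mathbf 1_{\{x\notin I_\delta\}}\,e^{\,t(W_1+\dots+W_{N_\delta})}\Bigr]$$
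is convex on $[-s,1]$, and $G(1)\le e^{aN_\delta}\,\mathbb P_\kappa(x\notin I_\delta)$. Therefore
$$\mathbb P_\nu(x\notin I_\delta)=G(0)\le\max\{G(-s),G(1)\}\le\max\{\psi(s)^{N_\delta},\ e^{aN_\delta}\delta\}\to0.$$
This is (5), and the statements for stable policies follow as before. The proof of Theorem 4a) also applies, since the strict inequality $(k/\bar c)\,KL(\nu,\kappa_0)<1$ persists when $\bar c$ is slightly decreased.

Finally, suppose $x>\mu$ solves $KL_{\inf}(\nu,\mathbf P,x)=1/k$. Every $\kappa\in\mathbf P$ with $m(\kappa)\ge x$ has $k\,KL(\nu,\kappa)\ge1$, so $\mu_R^*(\nu,k)\le x$. Conversely, for each $\lambda\in(0,1)$, some such $\kappa$ has $(1-\lambda)\,k\,KL(\nu,\kappa)<1$. The mixture $\lambda\nu+(1-\lambda)\kappa$ then shows that $\mu_R^*(\nu,k)\ge\lambda\mu+(1-\lambda)x$. Letting $\lambda\to0$ gives equality. Roots below $\mu$ are symmetric. $\square$
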